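\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathcal G}
\newcommand{\D}{\mathcal D}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\id}{\mathrm{id}}

\title{Optimal Periodic Dividends and Risk Control\\ with Arbitrary Renewal Dividend Dates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An insurer controls a diffusion surplus by proportional reinsurance. It may pay dividends, at a fixed cost $K\ge0$ per payment, only at the epochs of an independent renewal process. For every waiting-time law on $(0,\infty)$, we prove that it is optimal to pay down to a constant level at each date on which the surplus exceeds a second constant level. The optimal retention is a unique feedback of the surplus and of the time since the last date. If $K=0$, or if the dates are equally spaced, this retention is non-decreasing in the surplus, and reinsurance is bought exactly below one time-dependent barrier. For $K>0$ and a two-point waiting-time law, the last property can fail.
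\end{abstract}

\section{Introduction}

The joint choice of dividends and proportional reinsurance for a diffusion surplus was solved by \citet{HT} for cheap reinsurance and by \citet{Tak} for non-cheap reinsurance. In those models a payment can be made at any instant. Two barriers describe the solution: reinsurance stops at the first, and dividends start at the second.

Companies, however, decide on dividends at separate dates. \citet{KM} took these dates to be the arrivals of a Poisson process and proved that a two-barrier rule, which they call a periodic-classical barrier strategy, remains optimal. \citet{KMM} added a fixed cost per payment. The dividend barrier then splits into a trigger and a target, while a single barrier still governs reinsurance. Both papers use the lack of memory of the exponential law to reduce the problem to ordinary differential equations, which they solve explicitly. Annual or quarterly dates are therefore not covered.

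The results we know for other dates do not include reinsurance. For a L\'evy surplus and renewal dates, \citet{ABT} showed that a band strategy is optimal; they reduced it to a barrier in special models with Poisson dates. \citet{ATW} treated Erlang(2) waiting times. For equally spaced dates and equity issuance, \citet{KRS} characterized the value as the fixed point of a contraction.

In this paper the waiting time between dates has an arbitrary law on $(0,\infty)$. We assume no density, moment or shape condition, and we allow any fixed cost $K\ge0$ and both cheap and non-cheap reinsurance. Theorem \ref{main} gives the following.
\begin{itemize}
\item A dividend rule with two constant levels, which coincide when $K=0$, is always optimal. The optimal retention is a unique feedback, and the surplus under it is a strong solution.
\item The three regimes found by \citet{KM} do not depend on the law or on $K$. In particular, reinsurance is never bought if and only if the reinsurer's loading is at least twice the insurer's.
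\item If $K=0$, or if the dates are equally spaced, the retention is non-decreasing in the surplus. A periodic-classical barrier strategy is then optimal, with a reinsurance barrier that depends on the time since the last date.
\end{itemize}
Some restriction in the last statement is necessary. Proposition \ref{counter} gives, for each $K>0$, a two-point law under which no strategy with a single reinsurance barrier is optimal. We do not obtain closed forms for the barriers. They are determined by the limit of a geometrically convergent iteration.

We use the fixed-point formulation of \citet{ABT} and \citet{KRS}, and look for shape properties that survive the control problem between two dates. The first is a mirror image of the $K$-convexity of \citet{Sca}. We show that it survives both the control of drift and volatility and the absorption at ruin, by a two-point maximum principle in the spirit of \citet{Kor}. The second is monotonicity of the absolute risk aversion. Its inheritance is known in portfolio selection and is related to Black's equation for the risk tolerance; see \citet{Bor} and \citet{KZ}. \citet{GXZ} proved such a monotonicity, and a bound like the non-cheap case of (C1) below, for reinsurance with singular dividends on a finite horizon. Here the law may be singular and the value need not be concave. We obtain the regularity needed for an optimal feedback from an energy estimate that is stable under approximation of the law.

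Section \ref{S2} states the problem, describes the candidate strategy and proves a verification theorem. Section \ref{S3} solves the Bellman equation, proves the main theorem and discusses the reinsurance regimes. Section \ref{S4} contains the counterexample. The technical proofs are in the Appendix.

\section{Formulation of the problem}\label{S2}

Fix $\sigma,\delta>0$, safety loadings $\mu\ge\eta>0$ and a cost $K\ge0$. Put $\kappa=\mu-\eta$. Reinsurance is \emph{cheap} if $\kappa=0$ and \emph{non-cheap} otherwise.

Let $W$ be a Brownian motion. Let $S_1,S_2,\dots$ be independent of $W$ and of each other, with a common law $F$ on $(0,\infty)$. The dividend dates are $T_i=S_1+\dots+S_i$, $i\ge1$, and $T_0=0$. The \emph{age} is $\alpha_t=t-T_i$ for $t\in[T_i,T_{i+1})$. Let $(\mathcal H_t)$ be the usual augmentation of the filtration generated by $W$ and the counting process of the dates. We write
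\[
m(\mathrm ds)=e^{-\delta s}F(\mathrm ds),\qquad \beta=m((0,\infty))\in(0,1),\qquad \bar s=\sup\operatorname{supp}F\in(0,\infty].
\]

An admissible strategy $\pi$ consists of a progressively measurable retention $u_t\in[0,1]$ and of $\mathcal H_{T_i}$-measurable payments $\nu_i\in[0,X_{T_i-}]$. Until the ruin time $\tau=\inf\{t\ge0:X_t=0\}$, the surplus is
\begin{equation}\label{sde}
X_t=x+\int_0^t(\mu u_s-\kappa)\dd s+\sigma\int_0^tu_s\dd W_s-\sum_{i\ge1:\,T_i\le t}\nu_i ,
\end{equation}
and afterwards it stays at zero. The expected net present value of $\pi$ and the value function are
\[
V^\pi(x)=\E_x\sum_{i\ge1}e^{-\delta T_i}\big(\nu_i-K\one_{\{\nu_i>0\}}\big),\qquad V(x)=\sup_\pi V^\pi(x).
\]

\begin{remark}
For exponential $F$ this is the problem of \citet{KM} if $K=0$, and that of \citet{KMM} if $K>0$. They declare ruin when the surplus becomes negative, which gives the same payoffs. Indeed, under the locally equivalent measure that makes $W_t+\mu t/\sigma$ a Brownian motion, their stopped surplus is a non-negative supermartingale, so it cannot leave zero.
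\end{remark}

Let $\G$ be the set of continuous non-decreasing functions $g$ on $[0,\infty)$ such that $g(0)=0$ and $g(x)-x$ is constant for large $x$. For a $[0,1]$-valued control $u$, progressive for the filtration of $W$, let $Y^{x,u}$ be the process \eqref{sde} without dividends, absorbed at zero. For $g\in\G$ define the \emph{one-period problem}
\begin{equation}\label{U}
U^g(t,x)=\sup_u\E\int_{(t,\infty)}g(Y^{x,u}_{s-t})\,m(\mathrm ds),\qquad \Phi g=U^g(0,\cdot).
\end{equation}
For $t<\bar s$, up to a factor depending only on $t$, this is the value at age $t$ of receiving $g$ at the next date. The Bellman equation of our problem is
\begin{equation}\label{bell}
v=\Phi\M v,\qquad \M v(x)=\max_{0\le\xi\le x}\big\{v(x-\xi)+\xi-K\one_{\{\xi>0\}}\big\}.
\end{equation}

\subsection{The candidate strategy and a verification theorem}

Let $0\le b_2\le b_3$ be constants and let $b_1(\cdot)\ge0$ be a function of the age. A \emph{periodic-classical barrier strategy} pays
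\begin{equation}\label{div}
\nu_i=(X_{T_i-}-b_2)\one_{\{X_{T_i-}>b_3\}},
\end{equation}
and, before ruin, has $u_t<1$ exactly when $X_t<b_1(\alpha_t)$. The strategies of \citet{KM} are those with constant $b_1$ and $b_2=b_3$.

For $k\ge0$, we call a function $f$ on $[0,\infty)$ \emph{$k$-concave} if, for every $y\ge0$,
\begin{equation}\label{kc}
x\longmapsto\frac{f(x)-f(y)+k}{x-y}\quad\text{is non-increasing on }(y,\infty).
\end{equation}
For $f\in C^1$ this means that $f(y)-f(x)+(x-y)f'(x)\le k$ whenever $y<x$. The property is stable under pointwise limits and under addition of affine functions. In a positive linear combination, the constants $k$ combine linearly. The next lemma adapts the argument of \citet{Sca}.

\begin{lemma}\label{scarf}
Let $v$ be continuous, non-decreasing and $\beta K$-concave, with $v(0)=0$. Suppose that $f(x):=v(x)-x\to-\infty$ as $x\to\infty$. Put
\begin{equation}\label{levels}
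b_2=\max\operatorname{argmax}f,\qquad b_3=\min\{x\ge b_2:f(x)=f(b_2)-K\}.
\end{equation}
Then $b_3\ge b_2+K$, the maximum in \eqref{bell} is attained at $\xi=(x-b_2)\one_{\{x>b_3\}}$, and
\begin{equation}\label{Mv}
\M v(x)=v(x\wedge b_3)+(x-b_3)^+ .
\end{equation}
The function $\M v$ belongs to $\G$ and is $K$-concave. If $K>0$, the upper left derivative of $v$ at $b_3$ is less than $1$.
\end{lemma}

\begin{proof}
The bound on $b_3$ holds because $v$ is non-decreasing. We claim that
\begin{equation}\label{nopay}
f(x)\ge f(y)-K\qquad\text{for }0\le y<x\le b_3 .
\end{equation}
For $x\ge b_2$ this follows from \eqref{levels}. For $x<b_2$, the ratio \eqref{kc} with $k=K$ is at least its value at $b_2$, which is non-negative. So $\xi=0$ is optimal on $[0,b_3]$.

If $K=0$, then $f(x)<f(b_3)$ for $x>b_3=b_2$. If $K>0$, put $c=(1-\beta)K/(b_3-b_2)>0$. The ratio \eqref{kc} with $y=b_2$ and $k=\beta K$ equals $-c$ at $b_3$. Hence $f(x)-f(b_3)+c(x-b_3)$ is non-negative on $(b_2,b_3)$ and non-positive on $(b_3,\infty)$. This gives the claim on the derivative, and again $f(x)<f(b_3)$ for $x>b_3$. For such $x$ it is therefore best to pay down to $b_2$, and \eqref{Mv} follows.

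It remains to check \eqref{kc} for $f(\cdot\wedge b_3)$ with $k=K$. For $y\ge b_3$ the ratio is $K/(x-y)$. For $y<b_3$ it is non-increasing on $(y,b_3]$, and on $[b_3,\infty)$ its numerator is the constant $f(b_2)-f(y)\ge0$.
\end{proof}

To choose the retention, write $p_f=-f''/f'$ and $p_1=\mu/\sigma^2$. If $f'>0$, then
\[
\max_{0\le u\le1}\Big\{\tfrac12\sigma^2u^2f''+(\mu u-\kappa)f'\Big\}=f'H(p_f),
\]
with the maximum attained at $\hat u(p_f)$, where
\begin{equation}\label{H}
H(p)=\begin{cases}\eta-\sigma^2p/2,&p\le p_1,\\ \mu^2/(2\sigma^2p)-\kappa,&p>p_1,\end{cases}
\qquad \hat u(p)=\frac{p_1}{p\vee p_1}.
\end{equation}
For the one-period problem with $U=U^g$, this suggests the feedback
\begin{equation}\label{ustar}
u^*(t,x)=\hat u\big(-U_{xx}(t,x)/U_x(t,x)\big)
\end{equation}
and the equation
\begin{equation}\label{closed}
\mathrm dY_t=\one_{\{Y_t>0\}}\big[(\mu u^*(t,Y_t)-\kappa)\dd t+\sigma u^*(t,Y_t)\dd W_t\big],\qquad Y_0=x .
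\end{equation}
We say that a Borel function $u^*$ with values in $[0,1]$ is \emph{the optimal feedback for $g$} if the following hold for every $x$.
\begin{itemize}
\item Equation \eqref{closed} has a pathwise unique strong solution $Y$, which depends measurably on $x$.
\item The control $u^*(t,Y_t)$ attains $\Phi g(x)$.
\item Any control $u$ attaining $\Phi g(x)$ satisfies $u_t=u^*(t,Y_t^{x,u})$ for $\mathrm dt\otimes\mathrm d\PP$-almost every point of $\{t<\bar s,\ Y^{x,u}_t>0\}$.
\end{itemize}

\subsubsection{Verification theorem}

\begin{theorem}\label{ver}
Let $v$ solve \eqref{bell} and satisfy the hypotheses of Lemma \ref{scarf}. Suppose that $u^*$ is the optimal feedback for $\M v$. Then $V=v$, and the strategy $\pi^*$ with retention $u^*(\alpha_t,X_t)$ and dividends \eqref{div}, \eqref{levels} is admissible and optimal. Every optimal strategy satisfies $u_t=u^*(\alpha_t,X_t)$ almost everywhere on $\{t<\tau\}$.
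\end{theorem}

\begin{proof}
Put $g=\M v$ and let $\pi$ be admissible. After a change on a null set, we may take $u$ predictable. By a monotone class argument, $u_{T_i+s}$ agrees for $0<s\le S_{i+1}$ with a control $\tilde u_s$ that depends only on $\mathcal H_{T_i}$ and on $(W_{T_i+r}-W_{T_i})_{r\le s}$. The variable $S_{i+1}$ is independent of $\mathcal H_{T_i}$ and of this Brownian motion. Given $\mathcal H_{T_i}$, the process $\tilde u$ is a one-period control. Hence
\begin{equation}\label{gap1}
\E\big[e^{-\delta S_{i+1}}g(X_{T_{i+1}-})\mid\mathcal H_{T_i}\big]\le\Phi g(X_{T_i})=v(X_{T_i}).
\end{equation}
By the definition of $\M$,
\begin{equation}\label{gap2}
\nu_{i+1}-K\one_{\{\nu_{i+1}>0\}}+v(X_{T_{i+1}})\le g(X_{T_{i+1}-}).
\end{equation}
Discounting and summing gives
\begin{equation}\label{sum}
\E_x\sum_{i=1}^ne^{-\delta T_i}\big(\nu_i-K\one_{\{\nu_i>0\}}\big)+\E_x\big[e^{-\delta T_n}v(X_{T_n})\big]\le v(x).
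\end{equation}
Since $v\ge0$ and $\sum_iK\beta^i<\infty$, letting $n\to\infty$ yields $V^\pi\le v$.

We construct $\pi^*$ by solving \eqref{closed} afresh after each date. For this strategy \eqref{gap1} and \eqref{gap2} are equalities. The last term on the left of \eqref{sum} is at most $\beta^nv(b_3)$, so $V^{\pi^*}=v$.

If $\pi$ is optimal, every \eqref{gap1} must be an equality almost surely. Then $\tilde u$ is conditionally optimal in the one-period problem, which gives the last assertion.
\end{proof}

\section{Solving the Bellman equation and describing the optimal strategy}\label{S3}

If $\kappa>0$, the function $H$ has a unique zero $p_0>0$. It equals $2\eta/\sigma^2$ if $\mu\ge2\eta$, and $\mu^2/(2\sigma^2\kappa)$ otherwise. Define
\[
\varrho(x)=\begin{cases}1/x,&0<x\le1/p_1,\\ 2p_1/(1+e^{2(p_1x-1)}),&x>1/p_1,\end{cases}
\qquad
\bar p(x)=\begin{cases}p_0,&\kappa>0,\\ \varrho(x),&\kappa=0.\end{cases}
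\]
The function $\bar p$ is positive, non-increasing and $C^1$. The corresponding retention is
\begin{equation}\label{ulow}
\underline u(x):=\hat u(\bar p(x))=\begin{cases}1,&\mu\ge2\eta,\\ 2(\mu-\eta)/\mu,&\eta<\mu<2\eta,\\ \min\{1,\mu x/\sigma^2\},&\mu=\eta.\end{cases}
\end{equation}
We use three conditions on a continuous, non-decreasing and unbounded function $f$ with $f(0)=0$. Derivatives are understood as distributions on $(0,\infty)$.
\begin{enumerate}
\item[(C1)] $f''+\bar pf'\ge0$.
\item[(C2)] $f\in C^1(0,\infty)$, $f'>0$, and $\log f'$ is convex and non-increasing.
\item[(C3)] For each $c\ge p_1$ there is $x_c\in[0,\infty]$ such that $f''+cf'$ is non-positive on $(0,x_c)$ and non-negative on $(x_c,\infty)$.
\end{enumerate}

Under (C1), $f'\exp(\int\bar p)$ is non-decreasing. So $f'$ is locally bounded and can jump only upwards, and $f''$ is a measure. If also $f>0$ on $(0,\infty)$, then $f'>0$. In that case we define $p_f$ almost everywhere using the absolutely continuous part of $f''$. For $C^2$ functions with $f'>0$, (C2) says that $p_f$ is non-negative and non-increasing, and (C3) says that $p_f\vee p_1$ is non-increasing.

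Each condition passes to unbounded, locally uniform limits. This is clear for (C1). For (C3), take a subsequence along which $x_c$ converges. For (C2), the limit is concave with positive derivative, and the derivatives converge off a countable set. Thus $\log f'$ is monotone and is convex off that set, so it is continuous and convex.

The next two propositions are proved in the Appendix. In both, $g\in\G$ is positive on $(0,\infty)$ and satisfies (C1).

\begin{proposition}\label{shape}
The function $U^g(t,\cdot)$ satisfies \textup{(C1)} for each $t\in[0,\bar s)$ that is not an atom of $F$. Moreover:
\begin{enumerate}
\item[(i)] If $g$ is $K$-concave, then $\Phi g$ is $\beta K$-concave.
\item[(ii)] If $g$ satisfies \textup{(C2)}, so does $\Phi g$.
\item[(iii)] If $F$ is a point mass and $g$ satisfies \textup{(C3)}, then $\Phi g$ satisfies \textup{(C3)}.
\end{enumerate}
\end{proposition}

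\begin{proposition}\label{feedback}
For almost every $t<\bar s$, the right-hand side of \eqref{ustar} has a version $u^*(t,\cdot)$ that is continuous on $(0,\infty)$. Set $u^*=1$ for all other $t$ and at $x=0$. Then:
\begin{enumerate}
\item[(i)] $u^*$ is the optimal feedback for $g$.
\item[(ii)] $u^*(t,x)\ge\underline u(x)$ for $x>0$, and $\liminf_{x\downarrow0}u^*(t,x)=\underline u(0+)$ for almost every $t<\bar s$.
\item[(iii)] Under the hypotheses of Proposition \ref{shape}\textup{(ii)} or \textup{(iii)}, $u^*(t,\cdot)$ is non-decreasing on $(0,\infty)$ and equals $1$ for large $x$.
\end{enumerate}
\end{proposition}

We now state the main result. Here $\id(x)=x$, and $\|\cdot\|$ is the supremum norm on $[0,\infty)$.

\begin{theorem}\label{main}
Let $F$ be any law on $(0,\infty)$, let $K\ge0$, and let $\mu\ge\eta>0$.
\begin{enumerate}
\item[(i)] The value function $V$ solves \eqref{bell} and is $\beta K$-concave. The iterates $v_1=\Phi\,\id$ and $v_{n+1}=\Phi\M v_n$ satisfy $\|V-v_n\|\le C\beta^n$ for a constant $C$.
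\item[(ii)] Define $b_2,b_3$ by \eqref{levels} with $v=V$, and $u^*$ by Proposition \ref{feedback} with $g=\M V$. The strategy with dividends \eqref{div} and retention $u^*(\alpha_t,X_t)$ is admissible and optimal. Every optimal strategy uses this retention rule almost everywhere before ruin. If $K=0$, then $b_2=b_3$.
\item[(iii)] With $\underline u$ as in \eqref{ulow}, we have $u^*(t,x)\ge\underline u(x)$ for $x>0$, and $\liminf_{x\downarrow0}u^*(t,x)=\underline u(0+)$ for almost every $t<\bar s$.
\item[(iv)] Suppose that $K=0$ or that $F$ is a point mass. Then $u^*(t,\cdot)$ is non-decreasing on $(0,\infty)$, and
\[
b_1(t)=\inf\{x>0:u^*(t,x)=1\}
\]
is finite. Thus the strategy in \textup{(ii)} is a periodic-classical barrier strategy. For almost every $t<\bar s$, $b_1(t)>0$ if and only if $\mu<2\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Call a function \emph{regular} if it is positive on $(0,\infty)$ and satisfies (C1), together with (C2) when $K=0$ and (C3) when $F$ is a point mass. The function $\id\in\G$ is regular and $K$-concave.

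Suppose that $g\in\G$ is regular and $K$-concave. By Proposition \ref{shape} and Lemma \ref{est}, $v=\Phi g$ is regular and satisfies the hypotheses of Lemma \ref{scarf}. We check that, for any such $v$, the $K$-concave function $\M v\in\G$ is regular.

If $b_3>0$, then $v'(b_3-)\le1$. This follows from Lemma \ref{scarf} when $K>0$, and from $v'(b_2)=1$ when $K=0$. By \eqref{Mv}, $(\M v)''$ therefore has non-negative mass at $b_3$ and vanishes beyond it. So (C1) is preserved, and so is (C3), with $x_c$ replaced by $x_c\wedge b_3$. When $K=0$ we have $(\M v)'=v'\vee1$, which preserves (C2). Finally, $\M v\ge v>0$ on $(0,\infty)$.

By induction, all the $v_n$ are regular and $\beta K$-concave. Clearly $\|\M f-\M\tilde f\|\le\|f-\tilde f\|$ and $\|\Phi g-\Phi\tilde g\|\le\beta\|g-\tilde g\|$. Hence
\[
\|v_{n+1}-v_n\|\le\beta^n\|\M v_1-\id\|<\infty,
\]
and $v_n$ converges uniformly, at the stated rate, to a function $v$. The limit satisfies the hypotheses of Lemma \ref{scarf} and solves \eqref{bell}. By \eqref{lin} it is positive on $(0,\infty)$ and unbounded, so it is regular. Then $\M v$ is regular too.

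Proposition \ref{feedback} with $g=\M v$ and Theorem \ref{ver} now give (i)--(iii) and the first part of (iv). The last claim follows from (iii), because $\underline u(0+)<1$ if $\mu<2\eta$ and $\underline u\equiv1$ otherwise.
\end{proof}

\begin{remark}
If $F$ is exponential with rate $\gamma$, then $U^{\M V}(t,\cdot)=e^{-(\gamma+\delta)t}V$, so $u^*$ can be taken independent of the age. For $K=0$ we recover the optimality of two constant barriers proved by \citet{KM}.
\end{remark}

\subsection{Non-cheap reinsurance}

\subsubsection{The very-expensive case}

If $\mu\ge2\eta$, Theorem \ref{main}(iii) gives $u^*\equiv1$ for all $F$ and $K$. For Poisson dates and $K=0$, \citet{KM} showed that everything should be paid at the first date when the rate $\gamma$ is below $\sigma^2\delta^2/(2\eta^2)$. The criterion for a general law is also explicit.

\begin{proposition}
Let $\mu\ge2\eta$ and $K=0$. Then $b_2=0$ if and only if
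\[
\int_{(0,\infty)}\frac{2e^{-\delta s}}{\sigma^2s}\,\E\big[((\eta s+\sigma W_s)^+)^2\big]\,F(\mathrm ds)\le1 .
\]
\end{proposition}

\begin{proof}
If $b_2=0$, then $\M V=\id$, so $V=v_1$ and $v_1'(0+)\le1$. Conversely, suppose that $v_1'(0+)\le1$. By concavity $\M v_1=\id$, so $V=v_1$. If $V'$ were equal to $1$ on an interval, (C2) would keep it equal to $1$ from there on, contradicting \eqref{lin}. Hence $b_2=0$.

By Proposition \ref{feedback}, $v_1(x)=\int\E Y_s^{x,1}\,m(\mathrm ds)$. Each function $x\mapsto\E Y_s^{x,1}$ is concave, by Proposition \ref{shape} for the point mass at $s$. By \eqref{dens}, its derivative at zero is $2\E[((\eta s+\sigma W_s)^+)^2]/(\sigma^2s)$. Monotone convergence identifies the integral in the statement with $v_1'(0+)$.
\end{proof}

\subsubsection{The expensive case}

If $\eta<\mu<2\eta$, the insurer always retains at least the fraction $2(\mu-\eta)/\mu$. At almost every age it comes arbitrarily close to this fraction near ruin. This is the constant retention that minimizes the probability of ruin \citep{Sch}. It depends on neither $F$ nor $K$.

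\subsection{Cheap reinsurance}

\begin{proposition}
Let $\mu=\eta$. For every $F$ and $K$, we have $u^*(t,x)=1$ for $x\ge\sigma^2/\mu$, and $b_2>0$.
\end{proposition}

\begin{proof}
The first claim follows from Theorem \ref{main}(iii). By \eqref{lin}, $\M V(x)\ge V(x)\ge cx$ for some $c>0$. Fix $\lambda>0$ and use the retention $\min\{1,\lambda Y_s\}$ in \eqref{U}. Until $Y$ reaches $1/\lambda$, the process $Y/x$ equals a geometric Brownian motion with mean $e^{\lambda\mu s}$ that does not depend on $x$. By Fatou's lemma,
\[
\liminf_{x\downarrow0}V(x)/x\ge c\int e^{\lambda\mu s}\,m(\mathrm ds).
\]
Letting $\lambda\to\infty$ shows that $V(x)>x$ for small $x>0$. Hence $b_2>0$.
\end{proof}

\section{An example without a single reinsurance barrier}\label{S4}

With $K>0$, one barrier describes the reinsurance for equally spaced dates (Theorem \ref{main}) and for Poisson dates \citep{KMM}. We now show that this does not extend to all laws. Shortly before a possible date, an insurer close to the trigger $b_3$ prefers risk. A richer insurer may still reinsure, because the date may turn out to be far away.

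\begin{proposition}\label{counter}
Let $\eta<\mu<2\eta$ and $K>0$. There are a law $F$ on two points $s<s+L$ and a number $s'\in(0,s)$ with the following property. For almost every $t\in(s',s)$, we have $u^*(t,\cdot)=1$ on an open subinterval of $(0,K+1)$ and $u^*(t,\cdot)<1$ on an open subinterval of $J=(K+1,K+2)$. For this law, no periodic-classical barrier strategy is optimal from any $x>0$.
\end{proposition}

\begin{proof}
Put $P_Lg(x)=\sup_u\E g(Y_L^{x,u})$, $g_0(x)=(x-K)^+$ and $u_0=2\kappa/\mu$. Let $\mathcal N$ be the cone of functions $f$ with $f''+p_1f'\ge0$ on $J$. It is closed under bounded pointwise convergence on $J$.

\emph{Choice of $L$.} Since $H(p_0)=0$, the process $1-e^{-p_0Y}$ is a supermartingale for every control, and a martingale for $u\equiv u_0$. So the probability of reaching $R>x$ is at most
\[
a_R=\frac{1-e^{-p_0x}}{1-e^{-p_0R}},
\]
with equality for $u_0$. This gives $P_Lg_0(x)\le R+a_R(R+\eta L)$. On the other hand, use $u_0$ until $R$ is reached and $u=1$ afterwards. Then $Y_L/L\to\eta$ with probability $a_R(1-e^{-2\eta R/\sigma^2})$. Applying Fatou's lemma and letting $R\to\infty$, we obtain
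\[
\frac{P_Lg_0(x)}{\eta L}\longrightarrow1-e^{-p_0x}\qquad(L\to\infty).
\]
The limit is not in $\mathcal N$, because $p_0>p_1$. We can therefore fix $L$, and then $\varepsilon>0$, such that $P_Lg_0+\varepsilon g_0\notin\mathcal N$.

\emph{Choice of $s$.} Let $F$ be the law on $\{s,s+L\}$ with $m(\{s\})=\varepsilon m(\{s+L\})$, and put $g=\M V$. Induction on the iterates $v_n$ gives
\[
V(x)\le\beta x+C_s,\qquad C_s=\frac{\eta}{1-\beta}\int r\,m(\mathrm dr).
\]
It follows that $0\le g-g_0\le\beta K+C_s$. Both $\beta$ and $C_s$ tend to zero as $s\to\infty$. Fix $s$ so large that $G:=P_Lg+\varepsilon g\notin\mathcal N$ and $V(K+1)<1$. Then \eqref{nopay} with $y=0$ shows that $b_3<K+1$.

By Lemma \ref{scarf}, $g'$ jumps upwards at $b_3>0$. By Proposition \ref{shape} for the point mass at $L$, the function $P_Lg$ satisfies (C1), so its derivative has no downward jump. Hence $G$ is not concave on $(0,K+1)$.

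\emph{The retention.} By \eqref{time}, $U^g(t,\cdot)\to m(\{s+L\})G$ locally uniformly as $t\uparrow s$. So there is $s'\in(0,s)$ such that, for $t\in(s',s)$, the function $U^g(t,\cdot)$ is neither concave on $(0,K+1)$ nor in $\mathcal N$.

For $t<s$, the approximations $U_n$ of Section \ref{A3} are locally uniformly bounded classical solutions of one Bellman equation with constant coefficients and controls in $[u_0,1]$. This equation is uniformly parabolic. The interior Evans--Krylov estimate \citep[Chapter XIV]{Lie} bounds the local H\"older norms of $\partial_{xx}U_n$, so $U^g(t,\cdot)\in C^2(0,\infty)$. For $t\in(s',s)$ we thus have $U^g_{xx}>0$ on an open subinterval of $(0,K+1)$, and $-U^g_{xx}/U^g_x>p_1$ on an open subinterval of $J$. The first assertion follows from \eqref{ustar}.

Suppose that a periodic-classical barrier strategy is optimal from $x>0$. By Theorem \ref{main}, its retention is $u^*(t,X_t)\ge u_0$ almost everywhere before $s\wedge\tau$. An It\^o process with bounded coefficients and volatility bounded away from zero stays, with positive probability, uniformly close to any continuous path with the same starting point \citep[Section I.8]{Bas}. So for almost every $t\in(s',s)$, the law of $X_t$ charges both subintervals. The first forces $b_1(t)\le K+1$ and the second forces $b_1(t)>K+1$, a contradiction.
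\end{proof}

We leave open which laws admit a single reinsurance barrier for every $K>0$.

\appendix
\section{Proofs of the technical results}

\subsection{Estimates for the one-period problem}

On a bounded time interval $[0,R]$, let $\Q$ be the measure with density
\[
\mathcal E=\exp\big(-\mu W_R/\sigma-\mu^2R/(2\sigma^2)\big).
\]
Under $\Q$, the process $\widetilde W_t=W_t+\mu t/\sigma$ is a Brownian motion, and $Y=Y^{x,u}$ satisfies
\begin{equation}\label{Q}
\mathrm dY_t=\one_{\{Y_t>0\}}(\sigma u_t\dd\widetilde W_t-\kappa\dd t).
\end{equation}
In particular, $Y$ is a non-negative $\Q$-supermartingale.

\begin{lemma}\label{est}
For every control,
\begin{equation}\label{time}
\E Y_s\le x+\eta s,\qquad \E|Y_s-Y_r|\le\mu|s-r|+\sigma|s-r|^{1/2}.
\end{equation}
Let $Y'$ use the same control, start from $x'\le x$, and have $\kappa'\in[\kappa,\mu)$ in place of $\kappa$. Then $Y'\le Y$, and
\begin{equation}\label{space}
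\E[Y_s-Y_s']\le C_R(x-x'+\kappa'-\kappa)^{1/2}\qquad\text{for }x,s\le R.
\end{equation}
For $g\in\G$, the functions $U^g(t,\cdot)$, $t\ge0$, are non-decreasing, vanish at zero, and are equicontinuous on bounded sets. For each $\bar t\in[0,\bar s)$ there are $c,C>0$ such that
\begin{equation}\label{lin}
cx\le U^g(t,x)\le\beta x+C\qquad(0\le t\le\bar t,\ x\ge0).
\end{equation}
\end{lemma}

\begin{proof}
The bounds \eqref{time} are immediate. The unstopped processes are ordered, so $Y'$ is absorbed first and $\Delta=Y_s-Y_s'\ge0$. By \eqref{Q}, $\E^\Q\Delta\le x-x'+(\kappa'-\kappa)s$. H\"older's inequality gives
\[
\E\Delta\le(\E^\Q\Delta)^{1/2}(\E Y_s^2)^{1/4}(\E\mathcal E^{-2})^{1/4},
\]
which proves \eqref{space}. The function $g$ has a concave modulus of continuity, $g-\id$ is bounded, and $\int(1+s)\,m(\mathrm ds)<\infty$. This yields all the claims on $U^g$ except the lower bound.

For that bound take $u\equiv1$, and choose $\bar t<s_1<s_2$ with $m([s_1,s_2])>0$. For $y>0$,
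\begin{equation}\label{dens}
\PP(Y_r^{x,1}\in\mathrm dy)=\big(1-e^{-2xy/(\sigma^2r)}\big)\,\PP(x+\eta r+\sigma W_r\in\mathrm dy).
\end{equation}
Since $g(y)\ge(y-C)^+$, we get $\E g(Y_r^{x,1})\ge c'x$ for all $x\ge0$ and $r\in[s_1-\bar t,s_2]$, with $c'>0$.
\end{proof}

\subsection{The equation between two dates}

In this subsection $\kappa>0$, and $t$ denotes the time remaining. Let $\D$ be the set of $f\in C^2[0,\infty)$ such that $f(0)=0$, $f'>0$, $\log f'$ is bounded, $p_f$ is bounded and locally H\"older on $[0,\infty)$, and $p_f\le p_0=p_f(0)$. This set is a convex cone, because
\begin{equation}\label{mix}
p_{f+g}=\frac{f'}{f'+g'}\,p_f+\frac{g'}{f'+g'}\,p_g .
\end{equation}
Define $\Psi(p)=\frac\mu2\int_{-\infty}^p(1-\hat u(r))\dd r$. This function is $C^1$, convex and non-decreasing, and it vanishes for $p\le p_1$.

\begin{lemma}\label{flow}
Let $f\in\D$. There is $w\in C^{1,2}([0,\infty)^2)$, with $w(t,\cdot)\in\D$ and $w_x$ bounded on bounded time intervals, such that
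\[
w_t=w_xH(p),\qquad p:=-w_{xx}/w_x,\qquad w(0,\cdot)=f.
\]
The function $p$ is $C^1$ on $(0,\infty)^2$, and the following hold.
\begin{enumerate}
\item[(a)] If $p_f\ge0$, then $p\ge0$. If $c\in\mathbb R$ and $p_f\vee c$ is non-increasing, then so is $p(t,\cdot)\vee c$.
\item[(b)] If $f$ is $k$-concave, then so is $w(t,\cdot)$.
\item[(c)] Let $\kappa\le\mu/2$ and $a\ge0$. If $p_f(x)\le\varrho(x-a)$ for $x>a$, then $p(t,x)\le\varrho(x-a-\kappa t)$ for $x>a+\kappa t$.
\item[(d)] Put $j=\frac\mu2(1-\hat u(p))$. For $\zeta\in C_c^\infty(0,\infty)$ and $t>0$,
\begin{equation}\label{energy}
\frac{\mathrm d}{\mathrm dt}\int\Psi(p)\zeta\dd x+\int j_x^2\zeta\dd x=\int\Big(\tfrac12j^2\zeta''+\kappa\Psi(p)\zeta'\Big)\dd x .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.} We first construct the function that will be $H(p)$. Consider
\begin{equation}\label{h}
h_t=A(h)h_{xx}+B(h)h_x,\qquad h(t,0)=0,\qquad h(0,\cdot)=H(p_f),
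\end{equation}
where
\[
A(h)=\tfrac12\sigma^2\min\{1,2(h+\kappa)/\mu\}^2,\qquad B(h)=\max\{-\kappa,2h-\eta\}.
\]
The data are compatible at the corner and take values in $[0,\bar h]$, where $\bar h=\sup H(p_f)$. On this range $A$ and $B$ are Lipschitz, and $A$ is bounded away from zero.

We use the standard linear theory of uniformly parabolic equations \citep[Chapters IV, V and VII]{Lie}. With H\"older coefficients, the Dirichlet problem has a classical solution that obeys interior Schauder estimates. With H\"older boundary data, the solution also obeys the Krylov--Safonov H\"older estimate up to the boundary, which depends on the coefficients only through their bounds and ellipticity.

On $[0,R]^2$, prescribe the value $H(p_f(R))$ at $x=R$, and freeze the argument of $A$ and $B$ at a H\"older function with values in $[0,\bar h]$. The solution again takes values in $[0,\bar h]$, and its H\"older bound does not depend on the frozen function. Schauder's fixed-point theorem gives a solution of \eqref{h} on the square. Letting $R\to\infty$ along a subsequence, we obtain a solution $h\in C^{1,2}((0,\infty)^2)$ with $0\le h\le\bar h$ that is locally H\"older on $[0,\infty)^2$.

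Set $p=H^{-1}(h)$. It is bounded, and $C^1$ in the open quadrant. From \eqref{H}, $H'(p)=-A(h)$ and $B(h)=h-A(h)p$. So \eqref{h} is equivalent to
\begin{equation}\label{p}
p_t=-h_{xx}+(ph)_x .
\end{equation}
Hence there is a function $\varphi$ with $\varphi_x=-p$ and $\varphi_t=h_x-ph$.

Let $\chi$ be a smooth probability density with compact support in $(0,1)$. Integration by parts shows that $\int\varphi(t,x+y)\chi(y)\dd y$ has a bounded time derivative. Since $p$ is bounded and continuous, $\varphi$ extends continuously to the closed quadrant. After adding a constant we have $\varphi(0,\cdot)=\log f'$, and $\varphi$ is bounded on bounded time intervals.

Put $w(t,x)=\int_0^xe^{\varphi(t,y)}\dd y$. Since $(e^\varphi)_t=(e^\varphi h)_x$ and $h(t,0)=0$, we get $w_t=w_xh$. The stated regularity follows.

\emph{Proof of (a).} If $p_f\ge0$, then $h\le\bar h\le H(0)$, so $p\ge0$. For the second claim, put $\ell=H(c)$. We must show that $h(t,\cdot)\wedge\ell$ is non-decreasing. Fix $\varepsilon,t_1>0$ and $C>\sup|B(h)|$, and consider
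\[
Z=h(t,x)\wedge\ell-h(t,y)-\varepsilon(y+Ct),\qquad0\le x\le y,\quad0\le t\le t_1.
\]
Suppose that $\sup Z>0$. The supremum is attained at a point with $t>0$, and we may take $x$ to maximize $h(t,\cdot)$ on $[0,y]$. As $h(t,x)>h(t,y)\ge h(t,0)$, we have $0<x<y$. So $h_t(t,x)\le0$ by \eqref{h}. At $y$ we have $h_x=-\varepsilon$ and $h_{xx}\ge0$, whence $h_t(t,y)+\varepsilon C>0$. A small decrease of $t$ therefore increases $Z$, a contradiction. Now let $\varepsilon\downarrow0$.

\emph{Proof of (b).} For $0\le y\le x$ and $0\le t\le t_1$, put
\[
Z=w(t,y)-w(t,x)+(x-y)w_x(t,x),\qquad \Gamma=\varepsilon e^{Ct}(1+x^2),\qquad C>\sigma^2+\eta .
\]
Suppose that $\sup(Z-\Gamma)>k$. Since $Z$ grows at most linearly, the supremum is attained, at a point with $t>0$ and $y<x$. There $Z_t\ge C\Gamma$, $Z_{xx}\le\Gamma_{xx}$, and
\[
(x-y)w_{xx}(t,x)=Z_x=\Gamma_x>0 .
\]
Thus $w$ is strictly convex in the space variable near $(t,x)$, and there it solves $w_t=\frac12\sigma^2w_{xx}+\eta w_x$. In particular, $w_t(t,x)\ge\eta w_x(t,x)$.

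We also have $w_t(t,y)\le\eta w_x(t,x)$. If $y=0$, this holds because $w_t(t,0)=0$. If $y>0$, maximality in $y$ gives $w_x(t,y)=w_x(t,x)$ and $w_{xx}(t,y)\le0$, and $H\le\eta$ on $[0,\infty)$.

Since $Z_{xx}=w_{xx}(t,x)+(x-y)w_{xxx}(t,x)$, it follows that
\[
Z_t\le(x-y)w_{xt}(t,x)\le\tfrac12\sigma^2Z_{xx}+\eta Z_x\le\varepsilon e^{Ct}(\sigma^2+2\eta x)<C\Gamma .
\]
This is a contradiction. Letting $\varepsilon\downarrow0$ gives $Z\le k$.

\emph{Proof of (c).} Let $z(t,x)=H(\varrho(x-a-\kappa t))$, so that $z_t=-\kappa z_x$. Where $\varrho\ge p_1$, the function $z$ is affine and $B(z)=-\kappa$. Where $\varrho\le p_1$, we have $\varrho'=\varrho^2-2p_1\varrho$. There $z_{xx}=2(\varrho-p_1)z_x$, $A(z)=\sigma^2/2$ and $B(z)=\eta-\sigma^2\varrho$. In both regions $z$ solves the differential equation in \eqref{h}, and the two pieces join in a $C^2$ way.

Where $z\le0$ we already have $h\ge z$. On the set $\{z>0\}=\{x>a+\kappa t+1/p_0\}$, the bounded function $h-z$ is non-negative on the parabolic boundary. It solves a linear parabolic equation with bounded coefficients, since $A,B$ are Lipschitz and $z_x,z_{xx}$ are bounded. The maximum principle gives $h\ge z$, which is the claim.

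\emph{Proof of (d).} We have $\Psi'(p)=j=(H(p_1)-h)^+$. On $\{j>0\}$ we have $h_x=-j_x$ and $ph=\mu^2/(2\sigma^2)-\kappa p$. Hence
\[
-\int jh_{xx}\zeta=-\int j_x^2\zeta+\frac12\int j^2\zeta'',\qquad
\int j(ph)_x\zeta=\kappa\int\Psi(p)\zeta'.
\]
Multiplying \eqref{p} by $j\zeta$ and integrating gives \eqref{energy}.
\end{proof}

\subsection{Proof of Proposition \ref{shape}}\label{A3}

Write $U=U^g$. We approximate $\kappa$, $m$ and $g$, always taking $n$ large. Let $\kappa_n=\kappa$ if $\kappa>0$, and $\kappa_n=n^{-2}$ if $\kappa=0$. Keeping $\mu$ fixed, let $H_n$, $p_{0,n}$ and $\D_n$ be the objects associated with $\kappa_n$. Let $m_n$ be the image of $m|_{(0,n]}$ under $s\mapsto\lceil ns\rceil/n$. Denote its atoms by $t_1<\dots<t_N\le n$, and put $t_0=0$.

\emph{Step 1: the reward.} Let $\chi_n$ be a smooth log-concave probability density supported in $[1/n,2/n]$, and set
\[
\tilde g_n(x)=\int[g(x+y)-g(y)]\chi_n(y)\dd y .
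\]
This function is smooth on $[0,\infty)$, its derivative is positive and equals $1$ for large $x$, and $\|\tilde g_n-g\|\to0$. Since $\bar p$ is non-increasing, (C1) gives $p_{\tilde g_n}(x)\le\bar p(x+1/n)\le p_{0,n}$.

If $g$ is $K$-concave, so is $\tilde g_n$. The same holds for (C2), because mixtures of log-convex functions are log-convex. It also holds for (C3). Indeed, convolution with a log-concave density preserves the property of having at most one sign change, from $-$ to $+$ \citep[Chapter 5]{Kar}.

Next we adjust the function near zero. Define $g_n\in\D_n$ by
\[
p_{g_n}(x)=\max\{p_{\tilde g_n}(x),\ p_{0,n}-x/\varepsilon_n\},\qquad g_n(0)=0,\qquad g_n'(\infty)=1 .
\]
As $\varepsilon_n\downarrow0$ with $n$ fixed, $g_n'-\tilde g_n'$ tends to zero uniformly and its support shrinks to $\{0\}$. We take $\varepsilon_n$ so small that this support lies in $[0,\min\{1/n,1/p_{0,n}\}]$ and $\|g_n'-\tilde g_n'\|\le1/2$. Then $\|g_n-g\|\to0$ and $p_{g_n}\le\bar p$. The derivatives $g_n'$ are bounded on compact subsets of $(0,\infty)$, uniformly in $n$. If $g$ is $K$-concave, then $g_n$ is $(K+1/n)$-concave. Conditions (C2) and (C3) pass from $\tilde g_n$ to $g_n$.

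\emph{Step 2: the approximate problem.} Put $U_n(t,\cdot)=0$ for $t\ge t_N$. Going backwards, for $t\in[t_{i-1},t_i)$ let $U_n(t,\cdot)=w(t_i-t,\cdot)$, where $w$ is given by Lemma \ref{flow} with parameter $\kappa_n$ and initial function
\[
U_n(t_i,\cdot)+m_n(\{t_i\})g_n\in\D_n .
\]
For $t<t_N$ write
\[
q_n=\partial_xU_n,\qquad p^n=-\partial_{xx}U_n/q_n,\qquad u_n=\hat u(p^n).
\]
Let $u$ be any control, and let $Y$ be its state with parameter $\kappa_n$, absorbed at time $\tau$. It\^o's formula on each interval gives
\begin{multline}\label{ito}
U_n(0,x)-\E\int g_n(Y_s)\,m_n(\mathrm ds)\\
=\E\int_0^{\tau\wedge t_N}q_n\Big[H_n(p^n)-\mu u_s+\kappa_n+\tfrac12\sigma^2u_s^2p^n\Big](s,Y_s)\dd s .
\end{multline}
The bracket vanishes when $u_s=u_n(s,Y_s)$. Checking the cases $p^n\le p_1$ and $p^n>p_1$ shows that it is always at least
\begin{equation}\label{strict}
\tfrac\mu2\big(u_s-u_n(s,Y_s)\big)^2 .
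\end{equation}
The feedback $u_n$ is bounded, and locally Lipschitz in $x$ on each $[t_{i-1},t_i)\times(0,\infty)$. So it generates a strong solution $Y^n$, measurable in the starting point. The same argument applies from any starting time. Thus $U_n$ is the value \eqref{U} for the data $(\kappa_n,m_n,g_n)$, and $Y^n$ is optimal.

\emph{Step 3: convergence.} The restriction of $m_n$ to $(t,\infty)$ is the image of the restriction of $m$ to $(\lfloor nt\rfloor/n,n]$. Compare the payoff of a fixed control in the approximate problem at time $t$ with its payoff in the original problem at time $\lfloor nt\rfloor/n$. The elapsed times differ by at most $1/n$. By \eqref{time} and \eqref{space}, the difference of the payoffs tends to zero, uniformly in $t$, in the control, and for bounded $x$. Hence, for every $R$,
\begin{equation}\label{conv}
\sup_{t\ge0,\ x\le R}\big|U_n(t,x)-U(\lfloor nt\rfloor/n,x)\big|\longrightarrow0 .
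\end{equation}
By \eqref{time} again, $U_n(t,\cdot)\to U(t,\cdot)$ locally uniformly whenever $t$ is not an atom of $F$. This includes $t=0$.

\emph{Step 4: the shape properties.} If $\kappa>0$, then $p^n\le p_0$. If $\kappa=0$, backward induction with Lemma \ref{flow}(c) and \eqref{mix} gives $p^n(t,x)\le\varrho(x-\kappa_n(t_N-t))$ for $x>\kappa_n(t_N-t)$. In both cases,
\begin{equation}\label{pb}
p^n(t,x)\le\bar p(x-1/n)\qquad(x>1/n).
\end{equation}
Passing to the limit gives (C1).

If $g$ is $K$-concave, Lemma \ref{flow}(b) shows that $U_n(0,\cdot)$ is $\beta(K+1/n)$-concave. This proves (i). Condition (C2) is preserved by sums, and by Lemma \ref{flow}(a) with $c=0$. This proves (ii). If $F$ is a point mass, then $N=1$ and no sums occur. Lemma \ref{flow}(a) with $c=p_1$ then proves (iii). In the last two cases, each $u_n(t,\cdot)$ is non-decreasing. \qed

\subsection{Proof of Proposition \ref{feedback}}

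We keep the notation of Section \ref{A3}. Fix $\bar t<\bar s$ and a compact interval $I\subset(0,\infty)$. For large $n$ we have $t_N>\bar t$. Constants may depend on $\bar t$ and $I$, but not on $n$.

\emph{Step 1: a lower bound for $q_n$.} By Lemma \ref{est} and \eqref{conv}, there is $\varepsilon\in(0,\min I)$ such that $U_n(t,x)-U_n(t,\varepsilon)\ge c>0$ on $[0,\bar t]\times I$ for large $n$. By \eqref{pb}, $q_n(t,y)\le Cq_n(t,x)$ for $\varepsilon\le y\le x$ and $x\in I$. Integrating over $y$ gives
\begin{equation}\label{qb}
q_n\ge c'>0\qquad\text{on }[0,\bar t]\times I .
\end{equation}

\emph{Step 2: the energy estimate.} Take $0\le\zeta\in C_c^\infty(0,\infty)$ with $\zeta=1$ on $I$. By \eqref{pb}, the functions $\Psi(p^n)$ and $\Psi(p_{g_n})$ are uniformly bounded on $\operatorname{supp}\zeta$. So $\int\Psi(p^n)\zeta\dd x$ and the right-hand side of \eqref{energy} are uniformly bounded.

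At an atom $t_i\le\bar t$, formula \eqref{mix} replaces $p^n$ by a convex combination of $p^n$ and $p_{g_n}$. The weight of $p_{g_n}$ is at most $m_n(\{t_i\})g_n'/q_n$. By \eqref{qb}, applied on an interval containing $\operatorname{supp}\zeta$, this is at most $Cm_n(\{t_i\})$. Since $\Psi$ is convex and non-negative, $\int\Psi(p^n)\zeta\dd x$ increases by at most $Cm_n(\{t_i\})$. These increases add up to at most $C\beta$. Integrating \eqref{energy} between the atoms, we obtain
\begin{equation}\label{H1}
\int_0^{\bar t}e_n(t)\dd t\le C,\qquad e_n(t):=\int_I(\partial_xu_n(t,x))^2\dd x .
\end{equation}

\emph{Step 3: convergence of the feedbacks.} On $I$ we have $0<c\le u_n\le1$ and
\[
|u_n(t,x)-u_n(t,y)|^2\le e_n(t)|x-y|.
\]
Fix $t\le\bar t$ that is not an atom of $F$. Every subsequence along which $e_n(t)$ is bounded has a further subsequence along which $p^n(t,\cdot)\vee p_1=p_1/u_n(t,\cdot)$ converges uniformly on $I$, to a continuous function $P$.

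Now $\partial_{xx}U_n+(p^n\vee p_1)q_n\ge0$, with equality where $p^n>p_1$. In the limit, $U_{xx}+PU_x$ is a non-negative measure in the interior of $I$ that vanishes on the open set $\{P>p_1\}$. Therefore $P=p_{U(t,\cdot)}\vee p_1$ almost everywhere. In particular, $P$ does not depend on the subsequence.

By \eqref{H1} and Fatou's lemma, $e=\liminf e_n$ is integrable on $[0,\bar t]$. Exhausting $(0,\infty)$ by intervals $I$, we obtain the continuous version $u^*(t,\cdot)$ for almost every $t$. It can be taken jointly Borel, as a limit of spatial averages of \eqref{ustar}. It satisfies
\begin{equation}\label{hold}
|u^*(t,x)-u^*(t,y)|^2\le e(t)|x-y|\qquad(x,y\in I).
\end{equation}
Put $D_n(t)=\sup_I|u_n(t,\cdot)-u^*(t,\cdot)|\le1$. The subsequence argument shows that $D_n\one_{\{e_n\le R\}}\to0$ almost everywhere, for each $R$. The set $\{e_n>R\}$ has measure at most $C/R$. Hence
\begin{equation}\label{Dn}
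\int_0^{\bar t}D_n(t)^2\dd t\longrightarrow0 .
\end{equation}

\emph{Step 4: the strong solution.} We follow the method of \citet{YW}, working under $\Q$ on $[0,\bar t]$. By \eqref{Q}, the control then appears only in the volatility. Let $0<r<x<R$ and $I=[r,R]$. Put $\Delta=Y^n-Y^l$, and let $\theta$ be the first time at which $Y^n$ or $Y^l$ leaves $(r,R)$. Before $\theta$, \eqref{hold} gives
\[
|u_n(t,Y_t^n)-u_l(t,Y_t^l)|^2\le3\big(e(t)|\Delta_t|+D_n(t)^2+D_l(t)^2\big).
\]
For $\varepsilon>0$ choose $\psi\in C^2(\mathbb R)$ with $|z|-\varepsilon\le\psi(z)\le|z|$, $|\psi'|\le1$ and $0\le\psi''(z)\le\min\{C_\varepsilon,\varepsilon/|z|\}$. It\^o's formula yields
\[
\E^\Q|\Delta_{t\wedge\theta}|\le\varepsilon+|\kappa_n-\kappa_l|\bar t+\tfrac32\sigma^2\int_0^{\bar t}\big[\varepsilon e+C_\varepsilon(D_n^2+D_l^2)\big]\dd s .
\]
By \eqref{Dn}, and since $\varepsilon$ is arbitrary, the left-hand side tends to zero as $n,l\to\infty$.

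If $\theta\le t$ and one of the processes is at $r$ at time $\theta$, we bound $|\Delta_t|$ by the supermartingale $Y_t^n+Y_t^l$. If one of them reaches $R$, we use the uniform second moments of the running maxima. This gives
\[
\E^\Q|\Delta_t|\le\E^\Q|\Delta_{t\wedge\theta}|+2r+C/R,
\]
with $C$ independent of $r$ and $R$. So $Y_t^n$ is Cauchy in $L^1(\Q)$ for each $t\le\bar t$. The coefficients are uniformly bounded, so the paths are tight, and $Y^n$ converges uniformly in probability to a continuous process $Y$.

The limit is a non-negative $\Q$-supermartingale, so it stays at zero after its first zero $\tau$. On $\{t<\tau\}$, by \eqref{Dn} and continuity, $u_n(t,Y_t^n)\one_{\{Y^n_t>0\}}\to u^*(t,Y_t)$ in measure. We can thus pass to the limit in the integrals stopped at $\tau$, and $Y$ solves \eqref{closed}. As a limit in probability, $Y$ has a version that is measurable in $x$.

The same estimate applied to two solutions of \eqref{closed} gives pathwise uniqueness. The solutions for different $\bar t$ are therefore consistent. If $\bar s<\infty$, the solution extends to $\bar s$ by continuity, and beyond it with $u^*=1$.

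\emph{Step 5: optimality and uniqueness.} We have $U_n(0,x)=\E\int g_n(Y_s^n)\,m_n(\mathrm ds)$. Let $n\to\infty$, using Step 4, the uniform second moments and \eqref{time}; the latter also covers a possible atom at $\bar s$. We get $\Phi g(x)=\E\int g(Y_s)\,m(\mathrm ds)$, so the feedback is optimal.

Let $u$ be any optimal control, and let $\widehat Y^n$ be its state with parameter $\kappa_n$. By Step 3 of Section \ref{A3}, the left-hand side of \eqref{ito} tends to zero. By \eqref{strict} and \eqref{qb},
\[
\E\int_0^{\bar t}\one_{\{\widehat Y_t^n\in I\}}\big(u_t-u_n(t,\widehat Y_t^n)\big)^2\dd t\longrightarrow0 .
\]
On $\{Y^{x,u}_t>0\}$ we have $\widehat Y_t^n\to Y_t^{x,u}$. Since $I$ and $\bar t$ are arbitrary, \eqref{Dn} and Fatou's lemma give $u_t=u^*(t,Y_t^{x,u})$ almost everywhere on $\{t<\bar s,\ Y_t^{x,u}>0\}$. This proves (i).

\emph{Step 6: behaviour near zero.} The bound $u^*\ge\underline u$ follows from (C1). This settles (ii) if $\mu\ge2\eta$. Let $\mu<2\eta$, so that $\underline u(0+)=2\kappa/\mu$, and suppose that (ii) fails. Then there are $\varepsilon,x_0>0$, $\bar t<\bar s$ and a set $\Lambda\subset[0,\bar t]$ of positive measure such that $u^*\ge2(\kappa+\varepsilon)/\mu$ on $\Lambda\times(0,x_0)$.

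Between atoms $-\partial_tU_n=q_nH_n(p^n)\ge0$, and at the atoms $U_n$ jumps downwards. Hence, for $0<x'<x<x_0$,
\[
\int_\Lambda\int_{x'}^xq_nH_n(p^n)\dd y\dd t\le\int_{x'}^xU_n(0,y)\dd y\le xU_n(0,x).
\]
By \eqref{H}, $H_n(p^n)\ge\mu u_n/2-\kappa_n$. Let $n\to\infty$, using \eqref{Dn}, and then let $x'\downarrow0$. With \eqref{lin} we obtain
\[
\varepsilon|\Lambda|cx\le\varepsilon\int_\Lambda U(t,x)\dd t\le xU(0,x).
\]
This is impossible for small $x$, since $U(0,0+)=0$. So (ii) holds.

\emph{Step 7: monotonicity.} Under the hypotheses of (iii), each $u_n(t,\cdot)$ is non-decreasing, and hence so is $u^*(t,\cdot)$. Suppose that $u^*(t,\cdot)<1$ on all of $(0,\infty)$. Then Step 3 gives $U_{xx}+p_1U_x\le0$ as a measure. So $U_x(t,\cdot)$ decays exponentially and $U(t,\cdot)$ is bounded, contradicting \eqref{lin}. \qed

\end{document}
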